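# A LOGARITHMIC LOWER BOUND ON CONJUGATE GRADIENT STEPS FOR ALL NEARLY SQUARE FULL-RANK COUPLED SYLVESTER-TRANSPOSE SYSTEMS OVER BISYMMETRIC MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract** Yan and Ma solve three coupled Sylvester-transpose equations of order $m$, in three bisymmetric or skew-anti-symmetric unknowns of order $n$, by a conjugate gradient method that stops after at most $3m^2$ updates in exact arithmetic. We ask how early it can stop. Let $|n-2m|\le m^\theta$ with a fixed $0\le\theta<1$. We prove that over bisymmetric matrices *every* system of full rank needs $\Omega(\log m)$ steps for almost every consistent right-hand side. For all $n\ge 2m$ we construct systems that are consistent for every right-hand side and need only $O(\log m)$ steps. The lower bound thus has the optimal order when $2m\le n\le 2m+m^\theta$. Over skew-anti-symmetric matrices of these sizes, one step can suffice. The difference comes from an index attached to transposition.

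**Keywords** Coupled Sylvester-transpose equations, Bisymmetric matrix, Conjugate gradient method, Finite termination, Lower bound.

**MSC(2010)** 65F10, 15A24, 15A18.

## 1. Introduction

Linear matrix equations with symmetry constraints arise in control and system theory, and matrix forms of the conjugate gradient method are a common way to solve them. Huang, Yin and Guo [10] treated skew-symmetric solutions of
$$AXB=C, \tag{1.1}$$
and Xie, Huang and Ma [14] treated reflexive solutions of
$$AXB+CY^TD=S_1,\qquad EX^TF+GYH=S_2. \tag{1.2}$$
Yan and Ma [15] considered
$$\begin{cases}A_1X^TB_1+C_1YD_1+E_1ZF_1=G_1,\\ A_2XB_2+C_2Y^TD_2+E_2ZF_2=G_2,\\ A_3XB_3+C_3YD_3+E_3Z^TF_3=G_3,\end{cases}\tag{1.3}$$
where $A_i,C_i,E_i\in\mathbb R^{m\times n}$, $B_i,D_i,F_i\in\mathbb R^{n\times m}$, and the unknowns are all bisymmetric or all skew-anti-symmetric. Their modified conjugate gradient (MCG) method solves a consistent system by iterate number $3m^2+1$, that is, after $3m^2$ updates. Their analysis is the same for both classes.

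Lower bounds for linear solvers, such as those of Dereziński, Epperly and Meyer [5], usually exhibit hard instances. For unstructured systems nothing more is possible, since every size admits full-rank systems with a single singular value. We show that the bisymmetric constraint forces a lower bound for all full-rank coefficients when $n$ is close to $2m$. This is the range in which (1.3) has about as many scalar equations as unknowns.

In particular, fix $0\le\theta<1$, let $2m\le n\le2m+m^\theta$, and consider the systems that are consistent for every right-hand side. In exact arithmetic, the number of MCG steps for a generic right-hand side has the following extreme values.

| Unknowns | Minimum over coefficients | Maximum over coefficients |
|---|---|---|
| bisymmetric | $\Theta(\log m)$ | $3m^2$ |
| skew-anti-symmetric | $1$ | $3m^2$ |

The entry $\Theta(\log m)$ is our main result, and the other three are elementary. The result is asymptotic, and its constants are not optimized. We know of no earlier lower bound of this kind.

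The closest earlier tool is a rank inequality conjectured by Cadney, Huber, Linden and Winter [2] and proved by Song, Chen, Sun and Hu [13]. Lemma 2.3 is a version of it with a weaker exponent that tolerates errors. Our proof also compares the actions of one formula on symmetric and skew-symmetric matrices; Kressner and Vandereycken [11] make such a comparison for norms of Lyapunov operators. Our construction borrows Feynman's clock [6], Bennett's reversal of a computation [1], and comma-free codes [7].

Throughout, $\|\cdot\|$ is the Frobenius norm, both for matrices and for linear operators on matrices. A star denotes the adjoint, and $S$ is the $n\times n$ reversal matrix.

**Definition 1.1.** A matrix $X$ is *bisymmetric* if $X=X^T=SXS$, and *skew-anti-symmetric* if $X=X^T=-SXS$.

**Definition 1.2.** Let $\mathcal L$ be the operator defined by the left-hand side of (1.3), restricted to bisymmetric triples unless stated otherwise. We write $s(\mathcal L)$ for its number of distinct nonzero singular values, and put
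$$\nu=\dim\ker\mathcal L+\dim\ker\mathcal L^*.$$
The system has *full rank* if $\mathcal L$ is injective or surjective.

Section 2 proves the lower bound, and Section 3 constructs systems that attain its order. Section 4 supplies the other entries of the table. Section 5 concludes.

## 2. The lower bound for the matrix Eq. (1.3)

Write $\mathbf X=(X,Y,Z)$ and $\mathbf G=(G_1,G_2,G_3)$. The algorithms of [15] take the following form.

**Algorithm 2.1** (MCG method).

*Step 1.* Choose $\mathbf X_1$ in the given class. Set $R_1=\mathbf G-\mathcal L\mathbf X_1$ and $P_1=\mathcal L^*R_1$.

*Step 2.* For $k=1,2,\dots$, while $R_k$ and $P_k$ are nonzero, compute
$$\mathbf X_{k+1}=\mathbf X_k+\frac{\|R_k\|^2}{\|P_k\|^2}P_k,\quad R_{k+1}=\mathbf G-\mathcal L\mathbf X_{k+1},\quad P_{k+1}=\mathcal L^*R_{k+1}+\frac{\|R_{k+1}\|^2}{\|R_k\|^2}P_k.$$

We count each update as one step, and keep the iterate fixed after termination. This is Craig's method [4], so the following standard fact applies [12, Section 8.3].

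**Lemma 2.1.** *Let the system be consistent, and let $\widehat{\mathbf X}$ be the solution nearest to $\mathbf X_1$. Then*
$$\|\widehat{\mathbf X}-\mathbf X_{k+1}\|=\min_{\deg q\le k,\ q(0)=1}\|q(\mathcal L^*\mathcal L)(\widehat{\mathbf X}-\mathbf X_1)\|.$$
*Hence the method takes at most $s(\mathcal L)$ steps. For fixed $\mathbf X_1$, it takes exactly $s(\mathcal L)$ steps for almost every consistent right-hand side.*

An *expression* $\Phi$ of length $r$ is a formal sum of $r$ terms, each either *plain*, $X\mapsto AXB$, or *transposed*, $X\mapsto CX^TD$. Let $H$ and $T$ be the operators given by its plain and its transposed terms, and put
$$\Phi_+=H+T,\qquad \Phi_-=H-T.$$
We compose expressions and take their adjoints term by term. An adjoint term has the same kind as the original, and a product of two terms is transposed exactly when one factor is. Therefore both maps $\Phi\mapsto\Phi_\pm$ preserve sums, products and adjoints.

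The next lemma is a weighted form of the maximal volume principle [8].

**Lemma 2.2.** *Let finitely many matrices $H_j$ span a space of dimension at most $r$. Suppose that $\|H_j-H_j'\|\le w_j$ and $\operatorname{rank}H_j'\le r$. Then some orthogonal projector $\Pi$ of rank at most $r^2$ satisfies $\|(I-\Pi)H_j\|\le rw_j$ for all $j$.*

**Proof.** By compactness of the set of projectors, we may assume that all $w_j>0$. Among the matrices $H_j/w_j$, choose a basis of their span with maximal volume. By Cramer's rule, every $H_j/w_j$ has coordinates of modulus at most one in this basis.

Let $\Pi$ project onto the sum of the column spaces of the $H_i'$ with $i$ a basis index. For these indices, $\|(I-\Pi)H_i/w_i\|\le1$. The triangle inequality finishes the proof. □

**Lemma 2.3.** *Let $\Phi$ be an expression of length at most $r$ from a space of square matrices to itself. Let $T$ be its transposed part and $\delta=\|\Phi_+\|$. There is an operator $T_0$ with*
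$$\operatorname{rank}T_0\le r^4,\qquad \|T-T_0\|\le\sqrt2\,r\delta,\qquad |\operatorname{tr}(T-T_0)|\le2r^{3/2}\delta. \tag{2.1}$$

**Proof.** Write the terms of $\Phi$ as $A^{(i)}XB^{(i)}$ and $C^{(j)}X^TD^{(j)}$. The entries of its two parts are
$$H(e_ce_d^T)_{ab}=\sum_iA^{(i)}_{ac}B^{(i)}_{db},\qquad T(e_ce_d^T)_{ab}=\sum_jC^{(j)}_{ad}D^{(j)}_{cb}.$$
For fixed $(b,c)$, regard these arrays as matrices indexed by $(a,d)$. The slices of $T$ lie in the span of the $C^{(j)}$, and each slice of $-H$ has rank at most $r$. The squared distances between corresponding slices sum to $\delta^2$.

Lemma 2.2 gives a projector $\Pi$ of rank at most $r^2$ such that $X\mapsto(I-\Pi)T(X)$ has norm at most $r\delta$. Fixing $(a,d)$ instead gives a projector $\Pi'$ with the same bounds for $X\mapsto T(X)(I-\Pi')$. Put $T_0(X)=\Pi T(X)\Pi'$. Its rank is at most $r^4$, and the second bound follows from the orthogonal decomposition
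$$T(X)-T_0(X)=(I-\Pi)T(X)+\Pi T(X)(I-\Pi').$$

Finally, $T-T_0$ is a sum of at most $2r$ transposed terms. Arrange its entries in a matrix with rows $(a,d)$ and columns $(c,b)$. This matrix has rank at most $2r$, and it has the same norm and trace as $T-T_0$. Hence $|\operatorname{tr}(T-T_0)|\le\sqrt{2r}\,\|T-T_0\|$. □

We now identify triples with block diagonal matrices, and define three expressions.

- $\mathcal E$, with three plain terms, extracts the diagonal blocks of a matrix of order $3m$.
- $\mathcal P$, of length 12, extracts the diagonal blocks of a matrix of order $3n$ and applies $X\mapsto\frac14(X+SXS+X^T+SX^TS)$ to each.
- $\mathcal M$, of length 36, is obtained by erasing the transposes in (1.3) and substituting the three blocks produced by $\mathcal P$.

Then $\mathcal M_\pm=\mathcal E\mathcal M_\pm\mathcal P_\pm$, and $\mathcal M_+$ is $\mathcal L$ extended by zero. The operators $\mathcal P_\pm$ are the orthogonal projectors onto the triples of matrices with $X=SXS=\pm X^T$.

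The eigenspaces of $S$ have dimensions $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$. Thus $\operatorname{rank}\mathcal P_\pm=3d_\pm$, where
$$d_\pm=\frac{n_1(n_1\pm1)+n_2(n_2\pm1)}2,\qquad d_+-d_-=n. \tag{2.2}$$

**Lemma 2.4.** *Let $\sigma_1,\dots,\sigma_h$ be the nonzero singular values of $\mathcal L$, with multiplicity. Every real polynomial $q$ of degree at most $k$ with $q(0)=1$ satisfies*
$$\sum_{i=1}^hq(\sigma_i^2)^2+\nu+3n\ \ge\ 36^{-12k-6}\,n^2. \tag{2.3}$$

**Proof.** Denote the left-hand side by $\delta^2$. Form the expressions $\Phi=q(\mathcal M\mathcal M^*)$ and $\Psi=q(\mathcal M^*\mathcal M)$, with constant terms $\mathcal E$ and $\mathcal P$ respectively. Their lengths are at most $r=12\cdot36^{2k}$, and $\|\Phi_+\|,\|\Psi_+\|\le\delta$.

As in the usual trace formula for an index, the nonconstant terms cancel to give
$$\operatorname{tr}\Psi_\pm-\operatorname{tr}\Phi_\pm=3d_\pm-3m^2.$$
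The transposed parts $T=(\Phi_+-\Phi_-)/2$ and $T'=(\Psi_+-\Psi_-)/2$ therefore satisfy
$$\operatorname{tr}T'-\operatorname{tr}T=\tfrac32n. \tag{2.4}$$

Take $T_0,T_0'$ from Lemma 2.3 and replace them by their self-adjoint parts. Their ranks are now at most $2r^4$. The other two bounds in (2.1) persist because $T,T'$ are self-adjoint. Hence
$$\|\Phi_-+2T_0\|\le(1+2\sqrt2\,r)\delta\le4r\delta,\qquad \|\Psi_-+2T_0'\|\le4r\delta.$$

Pad the operators with zeros to a common size, and let $\lambda(\cdot)$ denote the sorted vector of eigenvalues. The nonzero eigenvalues of $\Phi_-$ and $\Psi_-$ agree, except that the multiplicities of 1 differ by
$$3|d_--m^2|\le3|d_+-m^2|+3n\le\nu+3n\le\delta^2.$$
Thus $\|\lambda(\Phi_-)-\lambda(\Psi_-)\|\le\delta$.

The Hoffman–Wielandt inequality [9] states that $\|\lambda(A)-\lambda(B)\|\le\|A-B\|$ for symmetric $A,B$. It gives
$$\|\lambda(-2T_0)-\lambda(-2T_0')\|\le9r\delta.$$
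This vector has at most $4r^4$ nonzero entries, so $|\operatorname{tr}T_0-\operatorname{tr}T_0'|\le9r^3\delta$. By (2.1) and (2.4),
$$\tfrac32n\le9r^3\delta+4r^{3/2}\delta\le13r^3\delta.$$
Consequently $\delta^2\ge n^2/(81r^6)\ge36^{-12k-6}n^2$. □

**Theorem 2.1.** *For all $m,n$ and all coefficients of (1.3) over bisymmetric matrices,*
$$s(\mathcal L)\ge\frac1{12}\log_{36}\frac{n^2}{\nu+3n}-\frac12. \tag{2.5}$$
*If $\mathcal L\ne0$, there is a consistent right-hand side for which Algorithm 2.1, started at zero, satisfies*
$$\frac{\|\widehat{\mathbf X}-\mathbf X_{k+1}\|^2}{\|\widehat{\mathbf X}\|^2}\ge\frac13\left(36^{-12k-6}-\frac{\nu+3n}{n^2}\right)\quad\text{for all }k\ge0. \tag{2.6}$$
*If the system has full rank and $|n-2m|\le m^\theta$ with $0\le\theta<1$, then*
$$s(\mathcal L)\ge\frac{1-\theta}{12}\log_{36}m-O(1). \tag{2.7}$$

**Proof.** For (2.5), apply Lemma 2.4 to the polynomial of degree $s(\mathcal L)$ with $q(0)=1$ that vanishes at all $\sigma_i^2$.

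For (2.6), let $\widehat{\mathbf X}$ be the sum of orthonormal right singular vectors for $\sigma_1,\dots,\sigma_h$, and put $\mathbf G=\mathcal L\widehat{\mathbf X}$. Then $\|\widehat{\mathbf X}\|^2=h\le3n^2$, and Lemmas 2.1 and 2.4 apply.

Under the last hypotheses, $\nu=3|d_+-m^2|=O(m^{1+\theta})$. This gives (2.7). □

When $n\le 2m$, the obstruction also survives every preconditioner with a bounded number of terms, however costly it is to find.

**Theorem 2.2.** *Let $n\le2m$, and let $\mathcal N$ be an expression of length $\rho$ such that $\mathcal N_+$ maps right-hand sides to bisymmetric triples. If a polynomial $q$ of degree $k$ satisfies $q(0)=1$ and $q(\mathcal L\mathcal N_+)=0$, then*
$$k\ge\frac{\log(m/27)}{4\log(108\rho)}.$$

**Proof.** The expression $\Phi=q(\mathcal M\mathcal N\mathcal E)$, with constant term $\mathcal E$, has length at most $r=3(108\rho)^k$. Since $\Phi_+=0$, Lemma 2.3 shows that $\Phi_-=-2T$ has rank at most $r^4$.

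The range of $\Phi_--\mathcal E$ lies in that of $\mathcal M_-$. Hence $\operatorname{rank}\Phi_-\ge3m^2-3d_-\ge3m$, and the claim follows. □

**Remark 2.1.** In the skew-anti-symmetric case, the two spaces in (2.2) are replaced by $\{X=-SXS=\pm X^T\}$. Both have dimension $n_1n_2$, so the right-hand side of (2.4) becomes zero. Example 4.1 shows that the lower bound then fails.

## 3. Systems with logarithmically many singular values

We first describe a reversible protocol by which two parties compare binary words. We then write its transitions into the coefficients of (1.3), so that $\mathcal L$ splits into blocks along the runs of the protocol. Every pair of states occurs in $\mathcal L$, including pairs whose clocks disagree, so all runs must be controlled.

Constants in this section are absolute. A set of positive integers depending on $\ell$ is *sparse* if the sum of its elements is $O(\ell)$. Sparseness is preserved by unions of boundedly many sets, by multiplication by a constant, and by bounded perturbations of the elements.

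Alice and Bob each have a state consisting of a memory and a message. In a *round* they exchange messages, and then each applies a partial injection to the pair (memory, received message). A *run* is a maximal sequence of pairs of states linked by rounds.

Fix $\ell\ge1$. Choose the least $J$ such that exactly $\ell$ integers in $[1,J-1]$ are not powers of two, and call these integers *data rounds*. Then $J=O(\ell)$. The other integers in $[1,J]$ form the set $\mathcal C$ of *control rounds*. Let $v(j)$ be the exponent of 2 in $j$. The *tag* of $j$ records the parity of $v(j)$ and whether $j\in\mathcal C$.

**Algorithm 3.1** (Forward protocol). Each party starts at round 1 with a word in $\{0,1\}^{2\ell}$. The word is stored in cells indexed by the data rounds, each with a left and a right bit.

*Step 1.* A state *prepared* for round $j$ stores the clock value $j$ and the cells, whose contents are arbitrary. Cell $i$ has been shrunk to one bit if a control round lies strictly between $i$ and $j$. The message consists of the tag of $j$ and a payload.

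- In a data round, the payload is Alice's right bit, or Bob's left bit, of cell $j$. It is removed from the memory.
- In a control round, each party takes its unshrunk cells of index less than $j$ and compares their left bits with their right bits lexicographically. The payload is the resulting sign in $\{-1,0,1\}$.

*Step 2.* After the exchange, a party's transition is undefined if the received tag differs from its own.

*Step 3.* In a data round, put the received bit in the vacant place and prepare round $j+1$.

*Step 4.* In a control round, each party knows both signs. If both are zero and $j<J$, shrink each compared cell to its common bit and prepare round $j+1$. Otherwise the transition is undefined. The state is then called *accepting* if the first nonzero sign, in the order Alice, Bob, equals 1.

The transitions $f_1,f_2$ of the two parties are injective, since the new state determines the old memory and the received message. Initial states are not in their ranges.

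On words $x,y$, the data rounds bring the left bits of both words to Alice and the right bits to Bob. The run stops at a control round $z(x,y)=z(y,x)$, and interchanging $x,y$ negates both signs. Write $x\succ y$ if the parties accept. Then $x\succ x$ never holds, and for $x\ne y$ exactly one of $x\succ y$, $y\succ x$ holds.

**Lemma 3.1.** *The lengths of all runs of Algorithm 3.1 form a sparse set.*

**Proof.** Every pair in a run, except possibly the first, is prepared. Let Alice's clock take the values $j_0+1,\dots,j_1$ on the prepared pairs, and let Bob's clock be smaller by $d\in\mathbb Z$. Put $\lambda=j_1-j_0$.

A prepared pair has a successor if its tags agree and indicate a data round. It has a prepared predecessor if both clocks exceed 1 and the preceding tags agree: one undoes the exchange of bits or the shrinking. For $d=0$ this gives $j_0=0$ and $j_1\in\mathcal C$, and $\mathcal C$ is sparse.

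Let $d\ne0$ and $b=v(d)$. The tags of $j$ and $j-d$ agree for $j_0<j<j_1$, but they differ whenever $v(j)=b+1$. Hence $\lambda\le2^{b+2}$. We may assume that $\lambda\ge16$. Choose a power of two $\gamma$ with $16\gamma\le\lambda<32\gamma$, so that $4\gamma$ divides $d$. We claim that $j_0$ and $j_1$ are each congruent to $0$ or $J$ modulo $\gamma$.

At either endpoint $j$, either one of $j,j-d$ lies in $\mathcal C\cup\{0\}$, or $v(j)$ and $v(j-d)$ have different parities. The latter forces $2^b\mid j$. So the claim can fail only if one of $j,j-d$ is a power of two $z<\gamma$.

This must happen at $j_0$, because both clocks are at least $\lambda$ at $j_1$. The other value is then $z+|d|$. The tags agree when the smaller clock reaches $2z$ and $4z$, so both $2z+|d|$ and $4z+|d|$ lie in $\mathcal C$. Neither is a power of two, since $4z<4\gamma$ and $4\gamma\mid d$. They cannot both equal $J$, and the claim follows.

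Thus $\lambda\equiv0$ or $\pm J\pmod\gamma$. For each $\gamma$ there are at most 48 such lengths, each less than $32\gamma$. Summing over the powers of two $\gamma\le J$ gives $O(\ell)$. □

Next we add a return phase and transmit the messages one bit at a time.

**Lemma 3.2.** *There is a constant $C$ such that, for every $\ell\ge1$, there are:*

- *sets $K_1,K_2$, each divided into $C$ possibly empty parts of size at most $4^{\ell-1}$;*
- *partial injections $\alpha_0,\alpha_1:K_1\to K_2$ with disjoint domains, and $\beta_0,\beta_1:K_2\to K_1$ with disjoint ranges;*
- *injections $\iota_h,o_h:\{0,1\}^{2\ell}\to K_h$ for $h=1,2$.*

*Draw an edge with letter $b$ from $(\xi,\eta)$ to $(\beta_b\eta,\alpha_b\xi)$ whenever the latter is defined. These edges divide $K_1\times K_2$ into directed paths with the following properties.*

*(a) Each input node $\iota(x,y)=(\iota_1x,\iota_2y)$ begins a path and is left by the letter 1. Each output node $o(x,y)=(o_1x,o_2y)$ ends a path. The nodes $\iota(x,y)$ and $o(x',y')$ share a path exactly when $(x,y)=(x',y')$ and $x\succ y$. That path has an even number of edges.*

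*(b) The path lengths form a sparse set.*

*(c) To $(x,y)$ attach the quadruple of lengths of the paths through $\iota(x,y)$, $\iota(y,x)$, $o(x,y)$, $o(y,x)$. The entries of all distinct quadruples sum to $O(\ell)$.*

*(d) On every path, all nodes except $O(1)$ at each end have both coordinates in the first parts of $K_1,K_2$.*

**Proof.** *The return phase.* Give each state a forward and a backward copy, with the direction recorded in both memory and message. A transition is undefined if the received direction differs from the party's own.

On forward states apply $f_h$, and send each accepting state to its backward copy. On backward states apply $f_h^{-1}$, and send the backward copy of the initial state $\iota_hx$ to a new final state $o_hx$. These transitions are injective.

Apart from $O(1)$ rounds, a run is now a forward run, a reversed forward run, or a forward run followed by its reversal. Its length therefore lies in a sparse set. In the three cases the clocks increase, decrease, or increase and then decrease, so there are no cycles.

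If $x\succ y$, the run from $\iota(x,y)$ reaches $o(x,y)$ in $2z(x,y)$ rounds. Otherwise these two pairs lie on separate runs, one forward and one backward, each of length $z(x,y)+O(1)$.

*Transmission by bits.* Encode the boundedly many messages as words
$$110\,b_10\,b_20\cdots b_g0$$
of a fixed length $w$. In a concatenation of such words, $11$ occurs only at the start of a word.

Replace a round by $2w$ moves. Each party keeps a phase modulo $2w$ and a queue, which holds its message at phase 0. Alice sends at her even phases and Bob at his odd phases. At the other phases they receive. Let $K_1$ contain the states about to send and $K_2$ those about to receive.

The map $\alpha_b$ removes the first bit of the queue, provided that this bit is $b$. The map $\beta_b$ appends $b$. Both advance the phase. When the phase returns to 0, the party also applies its transition, which is undefined if the queue is not a codeword. Final states have phase 0 and no moves. These maps have the stated injectivity and disjointness properties, so every node has at most one incoming and one outgoing edge.

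If the two phases at a node agree, the states belong to different parties. The path then simulates a run, with $2w$ edges per round and $O(1)$ additional edges.

Suppose that the phases differ. After $O(1)$ moves, each of the two states cuts both the stream it sends and the stream it receives into codewords, the cuts being at its own phase 0. Consecutive cuts by the two states are between 1 and $2w-1$ moves apart. In that time, one of the two streams carries between 1 and $w-1$ bits. A long path would cut this stream into codewords in two different ways, which is impossible. Such paths therefore have bounded length.

This proves (a) and (b). It also proves (c), since $z(x,y)\in\mathcal C$ and each value $z$ gives $O(1)$ quadruples with entries $O(z)$.

*The parts.* At clock value $j$, at least $j/2-1-\log_2j$ cells have been shrunk. So there are $O(4^\ell j2^{-j/2})$ states with this clock value, and $|K_h|=O(4^\ell)$. For a large constant $j_*$, at most $4^{\ell-1}$ states have clock value at least $j_*$. Put them in the first parts, and divide the other states among boundedly many further parts. The behaviour of the clocks along a run gives (d). □

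We now define the system. Choose an orthogonal $Q$ with $Q^TSQ=\operatorname{diag}(I_{n_1},-I_{n_2})$. The bisymmetric matrices are exactly the matrices $X=Q\operatorname{diag}(U,V)Q^T$ with $U,V$ symmetric; see [3]. Moreover,
$$AXB=A'UB'+A''VB'',$$
where $A',A'',B',B''$ can be chosen independently.

For $n=2m$, system (1.3) is thus orthogonally equivalent to three equations in six symmetric unknowns $U_i,V_i$ of order $m$. Each unknown may occur in each equation through one arbitrary term $AUB$.

Put $p=16(C+1)$ and $t=pC$. For $a\in\mathbb Z_t$, let
$$\pi a=a\bmod16C,\qquad \pi'a=a\bmod p.$$
Then
$$(a,a')\mapsto(\pi a,\pi'a')\ \text{ is injective on the pairs with }a'-a\in\{-5,\dots,10\}. \tag{3.1}$$
Indeed, the residues modulo 16 determine $a'-a$, and then the Chinese remainder theorem determines $a$.

Let $m\ge4t$ and $\omega=\lfloor m/(2t)\rfloor$. Choose $\ell$ with $4^{\ell-1}<\omega\le4^\ell$, and a set $\mathcal W\subseteq\{0,1\}^{2\ell}$ of $\omega$ words. Divide the $m$ indices into two copies $I_1,I_2$ of $\mathbb Z_t\times\mathcal W$ and a remainder $I_0$ with fewer than $2t$ elements.

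The *classes* are the sets $\{a\}\times\mathcal W$ in $I_1$ and in $I_2$, and the singletons of $I_0$. Let $D=\operatorname{diag}(d_\mu)$ be positive, constant on each class, and different on different classes. Since $pC=t$, we can also embed $\{0,\dots,p-1\}\times K_h$ in $I_h$ so that the class of $(c,\xi)$ depends only on $c$ and the part containing $\xi$.

Start from the equations
$$DU_i+V_i=G_i,\qquad i=1,2,3. \tag{3.2}$$
Let a superscript $hh'$ denote the block $I_h\times I_{h'}$, and put
$$(u_1,\dots,u_6)=(U_2^{11},U_1^{11},U_3^{11},U_2^{22},U_3^{22},U_1^{22}).$$
Let $N$ be the cyclic shift on $\mathbb Z_t$, with $N_{a,a+1}=1$. Make the following additions to the left-hand sides, for all indices at which they are defined.

1. For $j=2,\dots,6$, add $u_{j-1}(N\otimes I)$ to the block of (3.2) that contains $u_j$.
2. Add $V_3^{12}$ to block $12$ of equations 1 and 2.
3. For $b=0,1$, add entry $((c',\eta),(c,\xi))$ of $V_{b+1}^{21}$ to entry $((c',\beta_b\eta),(c,\alpha_b\xi))$ of block $12$ of equation 3.
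4. Add entry $((a,x),(a',y))$ of $u_6$ to entry $((\pi a,\iota_1x),(\pi'a',\iota_2y))$ of block $12$ of equation 2.
5. Add $\varepsilon$ times entry $((\pi a,o_1x),(\pi'(a'+5),o_2y))$ of $V_1^{12}$ to entry $((a,x),(a',y))$ of block $11$ of equation 2.

Each addition acts separately on rows and columns, so it is a single term of the form $AUB$. The pairs (unknown, equation) used are, in order,
$$(U_2,1),(U_1,3),(U_3,2),(U_2,3),(U_3,1);\quad(V_3,1),(V_3,2);\quad(V_1,3),(V_2,3);\quad(U_1,2);\quad(V_1,2).$$
They are distinct, and none occurs in (3.2). We have therefore defined an instance $\mathcal L_\varepsilon$ of (1.3).

**Lemma 3.3.** *The operator $\mathcal L_\varepsilon$ is surjective for all but finitely many $\varepsilon$.*

**Proof.** Let $\mu,\mu'$ be indices in different classes, and let $u,v$ be the corresponding entries of $U_i,V_i$. Equations of the form
$$d_\mu u+v+f=g,\qquad d_{\mu'}u+v=g'$$
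determine $u,v$ uniquely, and the coefficient of $f$ in $v$ is $d_{\mu'}/(d_\mu-d_{\mu'})\ne0$. The entries with an index in $I_0$ are uncoupled, and those on the diagonal are also solvable.

We can likewise solve blocks $12$ and $21$ uniquely in terms of $u_6$ and the right-hand side. To do so, follow the paths of Lemma 3.2, treating equation 3 before equations 1 and 2 at each node. A value inserted by addition 4 is carried along its path and multiplied by nonzero factors. The labels $c,c'$ are interchanged on every edge. By (a), the value reaches addition 5 exactly when $x\succ y$, and it arrives with its original labels.

Each $V_i^{hh}$ occurs only in its own block of (3.2), and it absorbs the symmetric part of that block. It remains to solve the skew-symmetric parts. These split according to the unordered pair $\{x,y\}$.

From now on, let $u_j$ denote the $t\times t$ slice with word indices $(x,y)$, where $x=y$ or $x\succ y$. The equations are
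$$\Delta_1u_1+\varepsilon\Theta u_6=g_1,\qquad \Delta_ju_j+\Gamma u_{j-1}=g_j\quad(2\le j\le6). \tag{3.3}$$
Here $\Delta_j$ is the commutator with a diagonal matrix with distinct entries, and $\Gamma u=uN-N^Tu$. Both interchange symmetric and skew-symmetric matrices.

If $x=y$, then $\Theta=0$, the $u_j$ are symmetric and the $g_j$ are skew-symmetric. Each $\Delta_j$ maps the symmetric matrices onto the skew-symmetric ones, so (3.3) can be solved successively.

If $x\succ y$, then (3.3) is a square system in unrestricted matrices, and
$$(\Theta u)_{aa'}=\gamma_{aa'}\sum_{\pi c=\pi a,\ \pi'c'=\pi'(a'+5)}u_{cc'},\qquad\gamma_{aa'}\ne0.$$
Let $\mathcal T$ be the operator of (3.3) at $\varepsilon=0$. It maps symmetric tuples onto skew-symmetric tuples and is injective on skew-symmetric tuples. Its kernel therefore consists of symmetric tuples and has dimension $6t$.

Call the entries $(a,a+i)$ *band $i$*. Let $\mathcal B$ be the space of symmetric matrices supported on bands $-5,\dots,5$, so that $\dim\mathcal B=6t$. In a nonzero element of $\ker\mathcal T$, the first nonzero component $u_j$ is diagonal. Since
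$$(\Gamma u)_{aa'}=u_{a,a'-1}-u_{a-1,a'},$$
induction shows that $u_{j+i}$ is supported on bands $-i,\dots,i$ and has nonzero band $i$. Hence projection onto $u_6$ is an isomorphism from $\ker\mathcal T$ to $\mathcal B$. The same argument in reverse order shows that projection onto the first component is an isomorphism from $\ker\mathcal T^*$ to $\mathcal B$.

For $z,u\in\mathcal B$, property (3.1) gives
$$\langle z,\Theta u\rangle=\sum_{a\in\mathbb Z_t}\sum_{i=-5}^0\gamma_{a,a+i}\,z_{a,a+i}\,u_{a,a+i+5}.$$
Bands $-5,\dots,0$ give coordinates on $\mathcal B$, and so do bands $0,\dots,5$. The perturbation in (3.3) thus pairs $\ker\mathcal T^*$ and $\ker\mathcal T$ nondegenerately. Expanding in singular bases of $\mathcal T$, we find that the coefficient of $\varepsilon^{6t}$ in the determinant of (3.3) is nonzero. Each of the finitely many pairs $x,y$ therefore excludes only finitely many $\varepsilon$. □

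**Lemma 3.4.** *Uniformly in $\varepsilon$, we have $s(\mathcal L_\varepsilon)=O(\ell)$.*

**Proof.** Use the standard orthonormal basis of the symmetric matrices, and group scalar unknowns and equations by their unordered index pair. Say that the pair $\{(c,\xi),(c',\eta)\}$ lies *over* the node $(\xi,\eta)$. By Lemma 3.2(a), the matrix of $\mathcal L_\varepsilon$ is a direct sum of blocks of three kinds.

(i) For each $\{x,y\}\subseteq\mathcal W$, possibly with $x=y$, one block contains the pairs $\{(a,x),(a',y)\}$ within $I_1$ or within $I_2$. It also contains all pairs over the paths listed in Lemma 3.2(c).

(ii) For each remaining path, one block contains the pairs over that path.

(iii) Each remaining pair forms a block.

Over every node left by the letter 0, interchange $(U_1,V_1)$ with $(U_2,V_2)$, and equation 1 with equation 2. This preserves (3.2) and addition 2. Such a node is neither an input nor an output node, so additions 4 and 5 are unaffected. After this permutation, addition 3 always reads $V_2$. The blocks thus no longer depend on the letters along their paths.

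By (d), the length of a path leaves only $O(1)$ possibilities for the sequence of classes over it. So each length $\lambda$ gives $O(1)$ blocks of kind (ii) up to permutation, each of size $O(\lambda)$. By (b), these contribute $O(\ell)$ distinct singular values.

In the same way, each quadruple in (c) gives $O(1)$ blocks of kind (i), of size bounded by a constant times the sum of its entries. These contribute $O(\ell)$ values. Blocks of kind (iii) contribute $O(1)$ values, because the number of classes is bounded. □

**Theorem 3.1.** *For every $m\ge2$ and $n\ge2m$, there is a system (1.3) that has a bisymmetric solution for every right-hand side and satisfies $s(\mathcal L)=O(\log m)$. Consequently, for fixed $0\le\theta<1$ and $2m\le n\le2m+m^\theta$,*
$$\min_{\mathcal L\ \mathrm{surjective}}s(\mathcal L)=\Theta(\log m),$$
*with constants depending only on $\theta$.*

**Proof.** For $n=2m$ and $m\ge4t$, use Lemmas 3.3 and 3.4. For $n=2m$ and $m<4t$, use (3.2) with distinct diagonal entries in $D$. For $n>2m$, apply the same construction to the leading $m\times m$ submatrices of the six symmetric unknowns. This does not change the nonzero singular values. The lower bound is (2.7). □

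## 4. Examples

The following exact examples give the remaining entries of the table. In both, $n\ge2m$.

**Example 4.1.** The skew-anti-symmetric matrices are
$$X=Q\begin{pmatrix}0&W\\W^T&0\end{pmatrix}Q^T,\qquad W\in\mathbb R^{n_1\times n_2}.$$
Choose $A,B$ so that $AXB$ is the leading $m\times m$ submatrix of $W$, and consider
$$AX^TB=G_1,\qquad AY^TB=G_2,\qquad AZ^TB=G_3.$$
Then $\mathcal L\mathcal L^*=\frac12I$. Every right-hand side is consistent, and the MCG method stops after at most one step.

**Example 4.2.** Take a surjective $\mathcal L$ for either class, with extreme nonzero singular values $\sigma_{\min},\sigma_{\max}$, and let $\tau>\sigma_{\max}/\sigma_{\min}$. Multiply equation $i$ on the left by $\tau^{im^2}\operatorname{diag}(\tau^m,\tau^{2m},\dots,\tau^{m^2})$ and on the right by $\operatorname{diag}(\tau,\dots,\tau^m)$.

The new operator is $\Lambda\mathcal L$, where the diagonal entries of $\Lambda$ are distinct integer powers of $\tau$. We have
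$$\sigma_{\min}^2\Lambda^2\preceq\Lambda\mathcal L\mathcal L^*\Lambda\preceq\sigma_{\max}^2\Lambda^2,$$
so its $3m^2$ nonzero singular values lie in disjoint intervals. By Lemma 2.1, the termination bound of [15] is attained.

## 5. Conclusions

For $n\ge2m$, the termination bound of Yan and Ma is exact in the worst case. In the best case, their two matrix classes behave differently. For surjective systems with $2m\le n\le2m+m^\theta$ and fixed $\theta<1$, the least number of exact MCG steps for a generic right-hand side is 1 over skew-anti-symmetric matrices and $\Theta(\log m)$ over bisymmetric matrices.

The lower bound also covers full-rank systems with $2m-m^\theta\le n<2m$, including the square case $n=2m-1$, but we have not proved it sharp there. We have not estimated the condition numbers of the systems in Section 3. We do not know whether surjective bisymmetric systems with $n=2m$ can have condition numbers bounded independently of $m$.
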